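# Local Network Mixing: Adaptivity on Every Cut and a Barrier on Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Network mixing combines several estimates of an edge probability matrix into one that is nearly as accurate as the best of them. Different parts of a network, however, may follow different models. We ask whether a single estimate can match the locally best candidate on all parts of the network at once. The answer depends on what a part is. For nodes and cuts, we give a polynomial-time method with an oracle inequality in the Loewner order. It covers all cuts simultaneously, with leading constant one and a remainder of order $\rho|S|\log(nm)$ on the cut of a node set $S$. Here $n$ is the network size, $m$ is the number of candidates, and $\rho$ bounds the edge probabilities. This remainder is optimal in general. For induced subnetworks, the same rate is attainable by enumeration, while the polynomial-time guarantee loses a factor of about $\sqrt d$, where $d$ bounds the expected degrees. We show that estimators given by low-degree polynomials must lose a factor $d^{1/2-\epsilon}$, already with two candidates. The proof constructs an inhomogeneous random graph in which a planted independent set removes $nd^{1/2-\epsilon}$ edges and remains invisible to such polynomials.

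## 1 Introduction

Many statistical tasks on a network start from an estimate of its edge probabilities. Block models, latent space models and graphon methods all supply such estimates, and none of them is best in every application (Ghasemian et al., 2020). Li and Le (2021) therefore proposed to mix them. They fit the candidates on a random subset of node pairs, choose one weight per candidate on the remaining pairs, and prove that exponential weights nearly match the best candidate in Frobenius norm.

The reason for mixing also applies within a single network. One community may be homogeneous while another has a latent geometry, and the links between them may follow a third mechanism. Users also tend to look at only a part of the estimate, such as the links of one node, the links leaving a group, or the links inside a group. That part is often chosen after seeing the data, and a Frobenius bound says little about it. This paper asks whether one symmetric estimate can be nearly as accurate on *every* part as the candidate that is best on that part. We call this property *local adaptivity*.

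Related goals have been studied outside network analysis. Yang (2008) considers localized model selection in regression. Multi-group learning asks for small regret on each member of a family of subpopulations (Blum and Lykouris, 2020; Rothblum and Yona, 2021; Tosh and Hsu, 2022), and Sun et al. (2026) study fast rates for it. The usual tool is a reduction to sleeping experts (Freund et al., 1997), which enumerates the groups. A network has exponentially many cuts and subnetworks, so enumeration is infeasible. Deng et al. (2024) replace it with an optimization oracle over groups, which for cuts would solve the maximum cut problem. Hazan et al. (2012) compete with all cuts in polynomial time in an online prediction problem. Their regret over $T$ pairs is of order $\sqrt{nT\log n}$, about $n^{3/2}$ for a whole network, whereas we seek a remainder nearly linear in $n$. On the negative side, Ardeshir et al. (2026) show that one multi-group procedure, empirical risk minimization, is NP-hard. Luo and Gao (2024) prove low-degree lower bounds for graphon estimation, where the gap comes from a growing number of blocks.

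We have two main results. First, all cuts can be handled in polynomial time at the statistically optimal rate (Theorem 1). Second, induced subnetworks have the same statistical rate but behave differently computationally. Our efficient method pays an extra factor of about $\sqrt d$ for them (Theorem 2), and low-degree estimators cannot improve the exponent $1/2$ (Theorem 3 and Corollary 1). To our knowledge, neither the efficient fast rate on all cuts nor this separation was known.

Section 2 presents the method and the results, and Section 3 discusses their limits. The paper is theoretical, and the proofs of the theorems and the proposition are in the appendix.

## 2 The local mixing method and its properties

**Notations.** We write $\|M\|$ for the spectral norm, $M\preceq M'$ when $M'-M$ is positive semidefinite, and $\oplus$ for the block diagonal sum. The standard basis of $\mathbb R^n$ is $u_1,\dots,u_n$. An unordered pair of distinct nodes is denoted by $e=\{i,j\}$, and Euler's number by $\mathrm e$. For $S\subset[n]$, the *cut* $\partial S$ consists of the pairs with exactly one node in $S$. The *subnetwork* $K_S$ consists of the pairs with both nodes in $S$.

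We work in the setting of Li and Le (2021). The entries $A_e$ of the adjacency matrix are independent Bernoulli variables with means $P_e$. A set $\Omega$ of pairs, chosen independently of $A$, is held out. Arbitrary symmetric candidates $\hat P^{(1)},\dots,\hat P^{(m)}$ are computed from the other pairs. We condition on $\Omega$ and on the candidates throughout. In the lower bounds, $\Omega$ contains all pairs and the candidates are fixed matrices.

We assume that a bound $\rho\in(0,1]$ on the entries of $P$ is known. The candidates are truncated to $[0,\rho]$, which does not increase the error of any entry. The *envelope degree* is
$$
d=\max_i\sum_{j\ne i}\max\big\{P_{ij},\hat P^{(1)}_{ij},\dots,\hat P^{(m)}_{ij}\big\}\le n\rho .
$$
It need not be known. The regret of an estimator $\hat P$ on a set $F$ of pairs is
$$
\operatorname{Reg}(F)=\sum_{e\in F\cap\Omega}(\hat P_e-P_e)^2-\min_{1\le r\le m}\sum_{e\in F\cap\Omega}(\hat P^{(r)}_e-P_e)^2 .
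$$
The minimizing candidate may change with $F$.

### 2.1 Mixing with matrix exponential weights and adaptivity on cuts

Exponential mixing gives each candidate a scalar score. We give it a matrix score, from which a separate weight is read for each pair.

Fix symmetric $N\times N$ matrices $Q_e$, each with $\|Q_e\|\le1$ and with a positive eigenvalue. Fix also a symmetric matrix $L_0$ with $\operatorname{tr}\exp(L_0)\le1$. Start from $L_1=\dots=L_m=L_0$, and visit the pairs $e\in\Omega$ in any fixed order, performing three steps at each pair.

1. For each $r$, find the smallest $\theta\ge0$ such that $\operatorname{tr}\big(Q_e\exp(L_r+\theta Q_e)\big)\ge0$, and add $\theta Q_e$ to $L_r$.
2. Put $w_r=\operatorname{tr}\big(Q_e\exp(L_r)\big)$ and
$$
\hat P_e=\frac{\sum_rw_r\hat P_e^{(r)}}{\sum_rw_r}.
$$
If all $w_r$ vanish, use equal weights.
3. Read $A_e$. For each $r$, add $\log(I+y_e^{(r)}Q_e)$ to $L_r$, where
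$$
y_e^{(r)}=\frac{(A_e-\hat P_e)(\hat P^{(r)}_e-\hat P_e)}{4\rho}.
$$

The *local mixing estimator* is obtained by taking $L_0=-(\log N)I$ and
$$
Q_{\{i,j\}}=1\ \oplus\ \tfrac12(u_i-u_j)(u_i-u_j)^T\ \oplus\ \bigoplus_{b=0}^{\lceil\log_2n\rceil}2^{-b}\big(u_iu_j^T+u_ju_i^T\big). \tag{1}
$$
The three parts serve the whole network, the cuts and the subnetworks, respectively. Here $N=O(n\log n)$, so $\Lambda=\log(nm^2N^2)$ is of order $\log(nm)$.

The ingredients come from online learning. For scalar $Q_e$, Step 3 is the multiplicative update with excess losses of Gaillard et al. (2014). Wintenberger (2017) showed that second-order updates of this kind give fast rates in probability. Matrix exponential weights are due to Tsuda et al. (2005) and Arora and Kale (2007), and Step 1 is an entropy projection like those of Hazan et al. (2012). The fast rate on cuts rests on the fact that the second block of (1) equals its own square. The variance of an update is then cancelled by the curvature of the loss in every direction at once.

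For a symmetric matrix $M$, define its *error Laplacian* by
$$
\mathcal L(M)=\sum_{\{i,j\}\in\Omega}(M_{ij}-P_{ij})^2\,(u_i-u_j)(u_i-u_j)^T .
$$

**Theorem 1 (Oracle inequality in the Loewner order).** With probability at least $1-1/n$, the local mixing estimator satisfies $\operatorname{Reg}(K_{[n]})\le8\rho\Lambda$ and
$$
\mathcal L(\hat P)\preceq\mathcal L(\hat P^{(r)})+16\rho\Lambda I\qquad\text{for all }1\le r\le m. \tag{2}
$$
In particular,
$$
\operatorname{Reg}(\partial S)\le16\rho\Lambda|S|\qquad\text{for all }S\subset[n]. \tag{3}
$$

Taking $S=\{i\}$ shows that each row of the symmetric matrix $\hat P$ is within $16\rho\Lambda$ of the best candidate for that row. For any cut the remainder is at most of order $\rho n\log(nm)$. Up to the logarithm, this is the minimax error of a two-block model when $n\rho\ge1$ (Klopp et al., 2017). The cut bounds do not follow by adding row bounds, because the regret on the pairs inside $S$ may be negative.

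**Example 1.** Let $\Omega$ contain all pairs, let $P_e=\rho/2$, and split the nodes into two halves, with $n$ divisible by 8. For $r=1,2$, let $\Xi_r$ have entries $\pm1$ summing to zero on the pairs inside half $r$, and zero elsewhere. Put $\hat P^{(r)}=P+\rho\,\Xi_r/2$. The matrices $P,\Xi_1,\Xi_2$ are orthogonal and have comparable norms. Hence every combination $\pi_1\hat P^{(1)}+\pi_2\hat P^{(2)}$ has relative squared error bounded away from zero. This includes exponential, non-negative and linear mixing. Every row, however, is exact in one candidate. Summing (3) over single nodes shows that local mixing has relative squared error $O(\log n/(n\rho))$.

**Remark 1.** To cover the whole matrix, divide the pairs into $V$ folds and hold out each in turn. Our upper bounds hold for each $r$ separately, so they can be added over folds. The remainders and the failure probability are multiplied by $V$, and each method is represented by its out-of-fold predictions.

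### 2.2 Beyond cuts: Induced subnetworks

Define the *exhaustive estimator* by the same three steps, using diagonal matrices indexed by the nonempty sets $S\subset[n]$:
$$
(Q_e)_{SS}=\mathbf 1\{e\in K_S\},\qquad (L_0)_{SS}=-\log\Big(2^{|S|}\tbinom n{|S|}\Big).
$$
This is a sleeping experts algorithm with exponential running time. It serves as the statistical benchmark.

**Theorem 2 (Adaptivity on subnetworks).**

(a) With probability at least $1-1/n$, the exhaustive estimator satisfies
$$
\operatorname{Reg}(K_S)\le16\rho|S|\log\frac{2\mathrm en}{|S|}+8\rho\log(nm^2)\qquad\text{for all }S\neq\emptyset.
$$

(b) With probability at least $1-1/n$, the local mixing estimator satisfies the conclusions of Theorem 1 together with
$$
\operatorname{Reg}(K_S)\le4\rho|S|\sqrt{d\Lambda}\qquad\text{for all }S.
$$

The next result shows that cuts and subnetworks are equally difficult statistically.

**Proposition 1 (Statistical lower bound).** There is an absolute constant $c>0$ with the following property. Let $1\le s\le cn$. Let either $F_S=\partial S$ for all $S$ or $F_S=K_S$ for all $S$, and let $\omega=|F_S|$ for $|S|=s$. There are two candidates such that, for every estimator, some $P$ with entries in $[0,\rho]$ satisfies
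$$
\mathbb P\Big(\max_{|S|=s}\operatorname{Reg}(F_S)\ge c\min\big\{\rho s\log(n/s),\ \rho^2\omega\big\}\Big)\ge\frac12 .
$$

Any estimator with entries in $[0,\rho]$ has regret at most $\rho^2\omega$. So when $m$ is polynomial in $n$, Theorem 2(a) is rate optimal for all $|S|\le cn$, and (3) is rate optimal for $|S|\le n^{0.99}$. For the remaining sizes up to $cn$, (3) is within a logarithmic factor of optimal.

It remains to explain the factor $\sqrt d$ in Theorem 2(b). We use the low-degree framework (Hopkins, 2018; Kunisky et al., 2019). In this framework, polynomials of polylogarithmic degree in the entries of $A$ serve as a model of efficient computation.

**Theorem 3 (A hidden independent set).** For each $\epsilon\in(0,1/2)$ there is a constant $c>0$ such that the following holds. Let $d\to\infty$ and $\rho\in(0,1]$ depend on $n$, with $\log(d/\rho)=o(\log n/\log\log n)$. Put
$$
\Psi=\rho\,n\,d^{1/2-\epsilon},\qquad \ell=\big\lfloor n^{c/\log(d/\rho)}\big\rfloor .
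$$
For large $n$ there are a graph $H$ on $[n]$ with maximum degree at most $d/\rho$, a random matrix $P^1$ supported on $H$ with entries in $[0,\rho]$, and a random set $U\subset[n]$ with the two properties below. Here $P^0_e=(\rho/2)\mathbf 1\{e\in H\}$. The symbols $\mathbb E_0$ and $\mathbb E_1$ refer to networks drawn from $P^0$ and $P^1$, and $\mathbb E_1$ includes the average over $P^1$.

(a) $P^1$ vanishes on $K_U$, and $\sum_{e\in K_U}(P_e^0)^2\ge\Psi$ with probability $1-o(1)$.

(b) Uniformly over polynomials $f$ of degree at most $\ell$,
$$
|\mathbb E_1f(A)-\mathbb E_0f(A)|\le o(1)\sqrt{\operatorname{Var}_0f(A)} .
$$

The degree $\ell$ exceeds every power of $\log n$. Under $P^0$, the set $U$ would contain at least $nd^{1/2-\epsilon}$ edges in expectation. By a union bound, exhaustive search detects an empty set as soon as this expectation exceeds a constant multiple of $n$. Statistical limits for planted communities in inhomogeneous graphs are studied by Bogerd et al. (2021).

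The idea is to build a graph $H$ with very many induced subgraphs, each containing about a fraction $d^{-1/2}$ of its edges. Two typical members of this family intersect in a graph that is subcritical at edge probability $\rho$. The signal is placed on one member and masked by random node signs, so that only unions of cycles can reveal it.

**Corollary 1 (Low-degree barrier for subnetwork adaptivity).** In the setting of Theorem 3, take the candidates $\hat P^{(1)}=P^0$ and $\hat P^{(2)}=0$. Let $\mathcal P$ consist of $P^0$ and the possible values of $P^1$. The envelope degree is at most $d$ throughout $\mathcal P$. Write $\operatorname{Reg}^*=\max_S\operatorname{Reg}(K_S)$.

(a) If the entries of $\hat P$ are polynomials in $A$ of degree at most $\ell/2$, then for large $n$,
$$
\max_{P\in\mathcal P}\big(\mathbb E_P[(\operatorname{Reg}^*)^2]\big)^{1/2}\ge\tfrac15\,\rho\,n\,d^{1/2-\epsilon}.
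$$

(b) Suppose that an arbitrary estimator has $\operatorname{Reg}^*<\Psi/4$ with probability $1-o(1)$, uniformly over $\mathcal P$. Then it yields a test of $P^0$ against $P^1$ with vanishing errors, using $O(n^2)$ further operations.

For comparison, the exhaustive estimator has $\operatorname{Reg}^*=O(\rho n)$ on these instances with probability at least $1-1/n$. Since $\operatorname{Reg}^*\le\rho nd$ always, the same order holds in mean square. Local mixing has $\operatorname{Reg}^*=O(\rho n\sqrt{d\log n})$, which is $\rho nd^{1/2+o(1)}$ when $\log d/\log\log n\to\infty$. The exponent in Theorem 2(b) thus coincides with the low-degree barrier.

**Remark 2.** Theorem 3 and Corollary 1 are unconditional. They are evidence, and not a proof, that no polynomial-time method improves Theorem 2(b). The low-degree heuristic has known exceptions (Buhai et al., 2025), and our testing problem lacks the permutation symmetry assumed in its formal versions.

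### 2.3 Practical considerations

Besides the data and the candidates, the only input is $\rho$. Step 1 minimizes the convex function $\theta\mapsto\operatorname{tr}\exp(L_r+\theta Q_e)$ and can be done by bisection. Overshooting by at most $n^{-2}$ keeps $w_r\ge0$ and multiplies the trace by at most $\exp(n^{-2})$. Over all pairs, this adds at most 1 to $\Lambda$. The scalar block of (1) and the trace bound in Appendix A confine the search to $\theta\le\log(mN)+|\Omega|+1$. The method therefore uses $O(m|\Omega|\log(nm))$ exponentials of matrices of order $O(n\log n)$. This is polynomial, though much heavier than mixing with constant weights.

## 3 Discussion

One estimate can match the best candidate on every node and every cut, in polynomial time and at an essentially optimal rate. For induced subnetworks the same statistical rate holds, but low-degree methods pay almost a factor $\sqrt d$ more.

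Two questions remain open. First, the instances in Theorem 3 are supported on a sparse graph, so $d$ is much smaller than $n\rho$. We do not know the computational exponent when $d$ is of order $n\rho$. Second, we do not know whether (2) can be obtained without knowing $\rho$, or in nearly linear time.

## Appendix A: Matrix exponential weight mixing

We use the Golden–Thompson inequality: $\operatorname{tr}\exp(X+Y)\le\operatorname{tr}(\exp(X)\exp(Y))$ for symmetric $X$ and $Y$. Its use for concentration follows Ahlswede and Winter (2002).

Let $\mathbb E_e$ denote expectation given the entries read before $e$. These entries determine $\hat P_e$. Put $h_e^{(r)}=\hat P_e^{(r)}-\hat P_e$ and $v_e=\mathbb E_e(A_e-\hat P_e)^2$. Since $\hat P_e$ is a convex combination of the candidates, $|h_e^{(r)}|\le\rho$ and $|y_e^{(r)}|\le1/4$. Moreover,
$$
v_e=P_e(1-\hat P_e)+\hat P_e(\hat P_e-P_e)\le\max\{P_e,\hat P_e\}.
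$$
Thus $v_e\le\rho$, and $\sum_{e\ni i}v_e\le d$ for each node $i$. Finally, define
$$
\Delta_e^{(r)}=(\hat P_e-P_e)^2-(\hat P_e^{(r)}-P_e)^2=2(P_e-\hat P_e)h_e^{(r)}-(h_e^{(r)})^2. \tag{4}
$$

**Lemma 1.** For any $(Q_e)$ and $L_0$ as in Section 2.1, the following holds with probability at least $1-1/n$. For every $r$ and every $x\in\mathbb R^N$ such that $x^TQ_ex\ge0$ for all $e\in\Omega$,
$$
\sum_{e\in\Omega}\Big[2(P_e-\hat P_e)h_e^{(r)}\,x^TQ_ex-\frac{v_e}{\rho}(h_e^{(r)})^2\,x^TQ_e^2x\Big]\le8\rho\Big[\log(nm^2)\|x\|^2-2x^TL_0x\Big].
$$

*Proof.* We first show that $\sum_r\operatorname{tr}\exp(L_r)$ never increases. The function $\theta\mapsto\operatorname{tr}\exp(L_r+\theta Q_e)$ tends to infinity because $Q_e$ has a positive eigenvalue. Its derivative is the trace appearing in Step 1. So Step 1 is well defined and does not increase $\operatorname{tr}\exp(L_r)$. In Step 3, Golden–Thompson gives
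$$
\operatorname{tr}\exp\big(L_r+\log(I+y_e^{(r)}Q_e)\big)\le\operatorname{tr}\exp(L_r)+y_e^{(r)}w_r,
$$
and $\sum_rw_ry_e^{(r)}=0$ by Step 2. The sum of the traces is therefore always at most $m$, and the final matrices satisfy $L_r\preceq(\log m)I$.

Fix $r$ and drop it from the notation. Let $Z_e=(I+y_eQ_e)^{-1}$. The terms added in Step 1 contribute non-negatively to $x^TL_rx$, so
$$
-\sum_ex^T(\log Z_e)x\le(\log m)\|x\|^2-x^TL_0x. \tag{5}
$$

Let $\bar Z_e=\mathbb E_eZ_e$. Both $Z_e$ and $\bar Z_e$ are positive definite functions of $Q_e$, so they commute. For a symmetric matrix $Y$ determined before $e$ is read, Golden–Thompson gives
$$
\mathbb E_e\operatorname{tr}\exp(Y+\log Z_e-\log\bar Z_e)\le\mathbb E_e\operatorname{tr}\big(\exp(Y)Z_e\bar Z_e^{-1}\big)=\operatorname{tr}\exp(Y).
$$
Iterate from $Y=L_0$ and apply Markov's inequality. With probability at least $1-1/(nm)$,
$$
L_0+\sum_e(\log Z_e-\log\bar Z_e)\preceq\log(nm)I. \tag{6}
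$$
Adding (5) to the quadratic form of (6) at $x$ yields
$$
-\sum_ex^T(\log\bar Z_e)x\le\log(nm^2)\|x\|^2-2x^TL_0x.
$$
Since $\log z\le z-1$, and $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/4$,
$$
-\log\bar Z_e\succeq(\mathbb E_ey_e)Q_e-2(\mathbb E_ey_e^2)Q_e^2=\frac{(P_e-\hat P_e)h_e}{4\rho}Q_e-\frac{v_eh_e^2}{8\rho^2}Q_e^2 .
$$
Multiply by $8\rho$ and take a union bound over $r$. ∎

**Proof of Theorem 1.** For the choice (1), the right side in Lemma 1 is $8\rho\Lambda\|x\|^2$. If $x$ is supported on the first or the second block, then $x^TQ_e^2x=x^TQ_ex\ge0$. By (4) and $v_e\le\rho$,
$$
\sum_{e\in\Omega}\Delta_e^{(r)}\,x^TQ_ex\le8\rho\Lambda\|x\|^2 .
$$
The first block gives the bound on $\operatorname{Reg}(K_{[n]})$. In the second block, $x^TQ_{\{i,j\}}x=(x_i-x_j)^2/2$, which gives (2). The indicator vector of $S$ gives (3). ∎

**Proof of Theorem 2.** For (a), we have $\operatorname{tr}\exp(L_0)=\sum_{s=1}^n2^{-s}\le1$ and $Q_e^2=Q_e$. Apply Lemma 1 to the basis vector indexed by $S$. The claim follows from (4), $v_e\le\rho$ and $\binom ns\le(\mathrm en/s)^s$.

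For (b), work on the event of Lemma 1 used for Theorem 1. Let $x$ be the indicator of $S$, placed in the block of (1) with scale $\eta=2^{-b}$. Then
$$
x^TQ_ex=2\eta\,\mathbf 1\{e\in K_S\}\ge0,\qquad x^TQ_e^2x=\eta^2|e\cap S|.
$$
Since $\sum_e|e\cap S|\,v_e(h_e^{(r)})^2\le\rho^2d|S|$, Lemma 1 and (4) give
$$
\operatorname{Reg}(K_S)\le\rho|S|\Big(\frac{\eta d}2+\frac{4\Lambda}\eta\Big).
$$
Suppose that $d\ge8\Lambda$. Then $\eta^*=\sqrt{8\Lambda/d}$ lies in $[1/n,1]$, so some available scale lies in $[\eta^*/2,\eta^*]$. At that scale the bracket is at most $\frac52\sqrt{2d\Lambda}\le4\sqrt{d\Lambda}$. If $d<8\Lambda$, use $(\hat P_e-P_e)^2\le\rho\max\{P_e,\hat P_e\}$ to get $\operatorname{Reg}(K_S)\le\rho d|S|/2\le4\rho|S|\sqrt{d\Lambda}$. ∎

## Appendix B: The statistical lower bound

**Proof of Proposition 1.** We may assume $\omega>0$. Let $j=\lfloor s/32\rfloor+1$. A uniform $s$-set meets a fixed $s$-set in at least $j$ nodes with probability at most $\binom sj(s/n)^j\le(32\mathrm es/n)^j$. Greedy selection therefore gives a family of $J\ge(n/(32\mathrm es))^j$ sets of size $s$ whose pairwise intersections have at most $s/32$ nodes. For small $c$, we have $J\ge16$ and $\log J\ge s\log(n/s)/64$.

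Distinct members satisfy $|F_S\cap F_{S'}|\le\omega/16$. For subnetworks, this holds because the intersection has $\binom{|S\cap S'|}2$ pairs. For cuts, it has at most $|S\cap S'|(n-s)+s^2$ pairs, and $s\le(n-s)/32$.

Define $\gamma\in(0,\rho/4]$ by
$$
\omega\gamma^2=\min\{\rho\log J/24,\ \rho^2\omega/16\}.
$$
Take the constant candidates $\rho/4$ and $\rho/4+\gamma$. For $S$ in the family, let $P^S_e=\rho/4+\gamma\mathbf 1\{e\in F_S\}$. The Kullback–Leibler divergence of this model from the constant model $\rho/4$ is at most $6\omega\gamma^2/\rho\le\frac14\log J$. By Fano's inequality, any rule for identifying $S$ fails with probability at least $1/2$ for some $S$.

Suppose that $P=P^S$ and that all the regrets in the statement are below $\omega\gamma^2/16$. Let $T_{S'}$ be the Euclidean norm of $(\hat P_e-\rho/4)_{e\in F_{S'}}$. The second candidate is exact on $F_S$, so $T_S>\frac34\gamma\sqrt\omega$. For another member $S'$, the first candidate has squared error at most $\omega\gamma^2/16$ on $F_{S'}$. Hence
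$$
T_{S'}\le\big(8^{-1/2}+\tfrac14\big)\gamma\sqrt\omega<\tfrac34\gamma\sqrt\omega .
$$
Maximizing $T_{S'}$ over the family thus identifies $S$. So for some $S$, a regret of at least $\omega\gamma^2/16$ occurs with probability at least $1/2$. ∎

## Appendix C: The low-degree barrier

The construction is first carried out on a space of node types. Inducing a subgraph between two opposite slabs in a product space is an idea from the construction of Ruzsa–Szemerédi graphs by Fischer et al. (2002). We also need a spectral bound on the intersection of two such subgraphs.

Let $a>0$ be small, let $q$ be even, and let $k\ge1$. The type space is $[q]^k$, of size $R=q^k$. Let
$$
M=\big((1-a)I+aq^{-1}\mathbf 1\mathbf 1^T\big)^{\otimes k}.
$$
This symmetric stochastic matrix resamples each coordinate with probability $a$.

A *key* is a sequence $z=(z_1,\dots,z_k)$ of functions $z_b:[q]\to\{\pm1\}$, each summing to zero. Put $X_z(\tau)=\sum_bz_b(\tau_b)$. An ordered pair of types $(\tau,\tau')$ is *$z$-active* if
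$$
X_z(\tau)\ge a^2k/2\qquad\text{and}\qquad X_z(\tau')\le-a^2k/2 .
$$
Define
$$
\delta=R^{-1}\sum_{(\tau,\tau')\ z\text{-active}}M(\tau,\tau').
$$
For two keys $z,z'$, let $B$ be the matrix obtained from $M$ by setting to zero all entries that are not active for both keys. Always $\|B\|\le1$. The next lemma says that $\|B\|$ is typically at most about $\delta^2$.

**Lemma 2.** For small $a$, there are positive numbers $\kappa=a^3/4+O(a^4)$ and $\beta=a^3/2+O(a^4)$, depending only on $a$, with the following properties.

(a) The number $\delta$ does not depend on $z$ or $q$, and $\delta\ge\exp(-(\kappa+o(1))k)$ as $k\to\infty$.

(b) For independent uniform keys, $\|B\|\le\exp(-\beta k)$ with probability at least $1-k\exp(-a^2q)$.

*Proof.* (a) Draw $(\tau,\tau')$ from $M/R$. The $k$ sign pairs $(z_b(\tau_b),z_b(\tau'_b))$ are independent. Each equals $(+,-)$ or $(-,+)$ with probability $a/4$ each, and $(+,+)$ or $(-,-)$ with probability $1/2-a/4$ each. This proves the first claim.

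Consider the outcome in which $(+,+)$ and $(-,-)$ each occur $\lfloor(1/2-a/4)k\rfloor$ times and $(-,+)$ occurs $\lfloor a(1-a)k/4\rfloor$ times. Then $(+,-)$ occurs at least $a(1+a)k/4$ times, so the pair of types is active. By Stirling's formula, this outcome has probability $\exp(-(\kappa+o(1))k)$, where
$$
\kappa=\frac a4\big[(1+a)\log(1+a)+(1-a)\log(1-a)\big]=\frac{a^3}4+O(a^5).
$$

(b) Let $\phi_b$ be the fraction of $[q]$ on which $z_b=z_b'$. Hoeffding's inequality for a sample of size $q/2$ without replacement gives $\mathbb P(\phi_b>1/2+a)\le\exp(-a^2q)$. Assume that $\phi_b\le1/2+a$ for all $b$.

The indicator that $(\tau,\tau')$ is active for both keys is at most
$$
\exp\Big(\frac a2\big[X_z(\tau)+X_{z'}(\tau)-X_z(\tau')-X_{z'}(\tau')\big]-a^3k\Big).
$$
Therefore, entrywise,
$$
0\le B\le\exp(-a^3k)\bigotimes_{b=1}^kW_b,\qquad W_b=(1-a)I+af_+f_-^T,
$$
where $f_\pm\in\mathbb R^q$ has entries $q^{-1/2}\exp(\pm a(z_b+z'_b)/2)$. Entrywise domination of non-negative matrices implies domination of spectral norms, so it suffices to bound $\|W_b\|$.

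The function $z_b+z_b'$ takes the values $2$ and $-2$ equally often. Hence $\langle f_+,f_-\rangle=1$ and
$$
\|f_+\|^2=\|f_-\|^2=\gamma:=1+\phi_b(\cosh2a-1)\le1+a^2+O(a^3).
$$
Take a plane containing $f_+$ and $f_-$. On its orthogonal complement, $W_b=(1-a)I$. On the plane, $W_b$ has determinant $1-a$ and squared Frobenius norm $2(1-a)+a^2\gamma^2$. Its two singular values there thus have difference $a\gamma$ and sum $\sqrt{(2-a)^2+a^2(\gamma^2-1)}$. It follows that
$$
\|W_b\|\le1+\frac a2(\gamma-1)+\frac{a^2}4(\gamma^2-1)\le1+\frac{a^3}2+Ca^4
$$
for an absolute constant $C$. This proves (b) with $\beta=a^3/2-Ca^4$. ∎

**Proof of Theorem 3.** All statements below are for large $n$.

*Step 1: Parameters.* Fix $a$ so small that $\kappa/\beta\le(1+\epsilon/4)/2$. Set
$$
p=\frac\rho2,\qquad D=\frac d{2\rho},\qquad g=\Big\lfloor\frac{\log n}{4\log(d/\rho)}\Big\rfloor,\qquad k=\Big\lceil\frac{(1+\epsilon/4)\log d}\beta\Big\rceil,\qquad q=2\ell^2.
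$$
The assumptions give $k\to\infty$, $g\to\infty$ and $\ell/\log n\to\infty$. By Lemma 2,
$$
\delta\ge d^{-1/2-\epsilon/2},\qquad\mathbb P\big(\|B\|>d^{-1-\epsilon/4}\big)\le k\exp(-2a^2\ell^2). \tag{7}
$$
We have $\log q\le13cg$ and $k\le2\beta^{-1}\log d$. Choosing $c=\beta\epsilon/208$ gives
$$
R^{1/g}\le d^{\epsilon/8},\qquad \ell^2\le R\le n^{1/64}, \tag{8}
$$
where the last inequality uses $d^g\le n^{1/4}$.

*Step 2: The graph $H$.* Take a left side and a right side, each with $n_0=R\lfloor n/(2R)\rfloor\ge n/3$ nodes. The remaining nodes stay isolated. Each side has $n_0/R$ nodes of each type, and $\tau(i)$ denotes the type of node $i$. Form a random graph $H_0$ by joining a left node $i$ to a right node $j$ independently with probability
$$
\frac{DR}{n_0}M(\tau(i),\tau(j))\le1 .
$$
Each node on the two sides has expected degree $D$. Obtain $H$ by deleting every edge of $H_0$ that lies on a cycle of length at most $g$ or has an endpoint of degree above $2D=d/\rho$.

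The expected number of cycles of length $t$ is at most $D^t\operatorname{tr}M^t\le D^tR$. So the first rule deletes at most $g^2n^{1/4}R=o(n)$ edges in expectation. Given an edge, the number $Y$ of other edges at one of its endpoints satisfies $\mathbb E2^Y\le\mathrm e^D$. So the second rule deletes at most $4n_0D(\mathrm e/4)^D$ edges in expectation. Since $D\ge d/2$ and $\delta\ge1/d$, both amounts are $o(nD\delta)$.

*Step 3: The planted model.* Draw a uniform key $z$ and independent uniform signs $\sigma_i$. Call a left–right pair $(i,j)$ active if $(\tau(i),\tau(j))$ is $z$-active. Put $P^1_{ij}=p(1+\sigma_i\sigma_j)$ on the active edges of $H$, and $P^1=P^0$ elsewhere. Let
$$
U=\{i\text{ left}:X_z(\tau(i))\ge a^2k/2,\ \sigma_i=1\}\ \cup\ \{j\text{ right}:X_z(\tau(j))\le-a^2k/2,\ \sigma_j=-1\}.
$$
Every edge of $H$ inside $U$ is active and has $\sigma_i\sigma_j=-1$. Thus $P^1$ vanishes on $K_U$.

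By (8) and Hoeffding's inequality, with probability $1-o(1)$ each sign occupies at least a third of every type on each side. Given such signs and any key, the number of edges of $H_0$ inside $U$ is a sum of independent Bernoulli variables with mean at least $n_0D\delta/9\to\infty$. By Chebyshev's inequality and Step 2, $H$ has at least $n_0D\delta/11$ edges inside $U$ with probability $1-o(1)$ over $(H_0,z,\sigma)$. In that case, (7) gives
$$
\sum_{e\in K_U}(P_e^0)^2\ge\frac{\rho\,n_0d\delta}{88}\ge\Psi. \tag{9}
$$

*Step 4: Reduction to even subgraphs.* Under both models, $A$ vanishes outside $H$. For edge sets $G\subset H$, the functions
$$
\chi_G=\prod_{e\in G}\frac{A_e-p}{\sqrt{p(1-p)}}
$$
are orthonormal under $P^0$. Those with $|G|\le\ell$ span the polynomials of degree at most $\ell$. By Cauchy–Schwarz, part (b) holds with $o(1)$ replaced by $\sqrt\Gamma$, where
$$
\Gamma=\sum_{G\subset H,\ 1\le|G|\le\ell}(\mathbb E_1\chi_G)^2 .
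$$
Call $G$ *even* if all its degrees are even. Averaging over the signs shows that $\mathbb E_1\chi_G=0$ unless $G$ is even. For even $G$,
$$
\mathbb E_1\chi_G=\Big(\frac p{1-p}\Big)^{|G|/2}\,\mathbb P_z(\text{all edges of }G\text{ are active}).
$$
Write the squared probability using two independent keys, and then average over $H_0$. Since $p/(1-p)\le\rho$ and $\rho D=d/2$,
$$
\mathbb E_{H_0}\Gamma\le\mathbb E_{z,z'}\sum_G\Big(\frac{dR}{2n_0}\Big)^{|G|}\prod_{(i,j)\in G}B(\tau(i),\tau(j)). \tag{10}
$$
The sum is over nonempty even sets of left–right pairs with at most $\ell$ edges and no cycle of length at most $g$.

*Step 5: Counting.* Group the graphs in (10) by their shape, that is, by side-preserving isomorphism class with isolated nodes ignored. Consider shapes with $t$ edges and $t-x$ nodes. Here $g<t\le\ell$ and $x\ge0$.

There are at most $2^tt^{2x}$ such shapes. To see this, traverse each component by a closed Euler tour starting on the left, and concatenate the tours into a list of $t$ nodes. The shape is determined by the boundaries between tours, the $x$ positions at which a node is repeated, and an earlier position of each repeated node.

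Fix a shape. Each assignment of types to its nodes is realized by at most $(n_0/R)^{t-x}$ embeddings. For given keys, the shape therefore contributes at most
$$
\Big(\frac d2\Big)^t\Big(\frac R{n_0}\Big)^x\sum_{\text{type assignments}}\ \prod_{(i,j)}B(\tau(i),\tau(j))
$$
to the sum in (10).

Mark all nodes of degree at least four, and one node in each component. There are at most $x$ nodes of the first kind, because $\sum_i(\deg(i)/2-1)=x$. There are at most $t/g$ components, because each contains a cycle. The edges split into paths, possibly closed, whose endpoints are marked and whose interior nodes are unmarked and have degree two.

Fix the types of the marked nodes. Summing over the interior types of a path of length $t'$ gives an entry of a product of $t'$ factors $B$ or $B^T$. That entry is at most $\|B\|^{t'}$. The sum over all type assignments is therefore at most $R^{x+t/g}\|B\|^t$. Using (8),
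$$
\mathbb E_{H_0}\Gamma\le\mathbb E_{z,z'}\sum_{t=g+1}^\ell\big(dR^{1/g}\|B\|\big)^t\sum_{x\ge0}\Big(\frac{\ell^2R^2}{n_0}\Big)^x\le2\,\mathbb E_{z,z'}\sum_{t=g+1}^\ell\big(d^{1+\epsilon/8}\|B\|\big)^t.
$$
By (7) and $\|B\|\le1$, the right side is at most
$$
2\sum_{t>g}d^{-\epsilon t/8}+2\ell\,d^{2\ell}\,k\exp(-2a^2\ell^2).
$$
Both terms tend to zero, the second because $\ell/\log d\to\infty$.

By Markov's inequality, there is a realization of $H_0$ for which $\Gamma=o(1)$ and (9) holds with probability $1-o(1)$ over $(z,\sigma)$. The corresponding graph $H$ satisfies (a) and (b). ∎

**Proof of Corollary 1.** All the matrices involved are supported on $H$ and bounded by $\rho$, so the envelope degree is at most $d$. Let $T=\sum_e(\hat P_e-P_e^0)^2$.

Under $P^0$ the first candidate is exact, so $T=\operatorname{Reg}(K_{[n]})\le\operatorname{Reg}^*$. Under $P^1$ the second candidate is exact on $K_U$, so $\sum_{e\in K_U}\hat P_e^2\le\operatorname{Reg}^*$. By the triangle inequality, under $P^1$,
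$$
\Big(\sum_{e\in K_U}(P_e^0)^2\Big)^{1/2}\le\sqrt T+\sqrt{\operatorname{Reg}^*}. \tag{11}
$$
With Theorem 3(a), this shows that the test rejecting $P^0$ when $T\ge\Psi/4$ has the property claimed in (b).

For (a), suppose that the maximum is below $\Psi/5$. The polynomial $T$ has degree at most $\ell$, and $(\mathbb E_0T^2)^{1/2}<\Psi/5$. Theorem 3(b) then gives $\mathbb E_1T\le(1+o(1))\Psi/5$. Also $\mathbb E_1\operatorname{Reg}^*\le\Psi/5$. Taking expectations in (11) and applying Jensen's inequality yields
$$
(1-o(1))\sqrt\Psi\le\big(2/\sqrt5+o(1)\big)\sqrt\Psi,
$$
which is false for large $n$. ∎
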